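# The Equivalent Sample Size in the Random Coefficient Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear random coefficient model, each individual reveals one projection of a $d$-vector of coefficients. We ask how many such observations are needed to do as well, for *every* coefficient distribution, as an oracle that sees $m$ coefficient vectors. The loss is the $p$-th power of the $p$-Wasserstein distance. The direction of the regressors has an unknown density with known positive upper and lower bounds. For $1\le p<2$ we show that $m^{2-(2-p)/(2d)}$ observations suffice. With that many, a multiscale Radon transform estimator comes within a constant factor of the oracle's empirical distribution, for every law with a finite $p$-th moment. It likewise matches the oracle's kernel estimator at any given bandwidth, for smooth, radial, nonnegative kernels of compact support. For $d\ge3$, no estimator can match the empirical distribution with a sample of smaller order. If $d=2$ or $p=2$, the same sample size is exact up to logarithmic factors. We also obtain minimax rates for supports of given box dimension, when that dimension exceeds $2dp/(2d-1)$.

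**Keywords:** Random Coefficient Model, Radon Transform, Equivalent Sample Size, Oracle Inequality, Wasserstein Distance.

## 1 Introduction

When marginal effects differ across individuals, a cross section shows only one linear combination of each individual's effects. In the random coefficient model

$$Y_i=\beta_i^TX_i, \tag{1}$$

an observation tells us that $\beta_i\in\mathbf R^d$ lies on a certain hyperplane. Hoderlein, Klemelä and Mammen (2010), henceforth HKM, estimate the density of $\beta_i$ by inverting a Radon transform. In their simulation they compare this Radon transform estimator (RTE) with an oracle, namely a kernel estimator computed from the unobserved $\beta_i$. For one bimodal population they find that the RTE has about twice the oracle's error.

We ask whether such a comparison can be guaranteed for all populations. How large must $n$ be so that $n$ observations from (1) are as good, up to a constant, as $m$ observed coefficient vectors, whatever the distribution of $\beta$?

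Minimax rates do not answer this question, because they compare two worst cases. The oracle's error is small when the population consists of a few types, lies near a curve, or is mostly concentrated in a small region. We require the feasible estimator to profit from every such feature without being told about it. Since such populations need not have densities, we measure errors in the Wasserstein distance $W_p$.

Suppose that $X_i/\|X_i\|$ has a density that is bounded above and away from zero, as in HKM. For $d\ge3$ and $1\le p<2$ the answer is

$$n\asymp m^{\gamma},\qquad \gamma=2-\frac{2-p}{2d}. \tag{2}$$

If $d=2$ or $p=2$, this holds up to logarithmic factors. Thus the exponent is $2-1/(2d)$ for $W_1$, and it is $2$ in every dimension for $W_2$.

These exponents are larger than minimax rates suggest. Equating the Sobolev rates $n^{-2s/(2s+2d-1)}$ and $m^{-2s/(2s+d)}$ gives an exponent below $2-1/d$. Equating the Wasserstein minimax rates over all laws on a ball gives $2-1/d$ when $d>2p$. The additional cost in (2) is due to masking. A majority that the oracle learns quickly can hide a minority from the regression data.

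Our estimator computes a version of the RTE at a geometric sequence of bandwidths. Each version is shifted and truncated so that it becomes a density, and one distribution is then fitted to all of them. The truncation is what makes the estimator adapt to the population.

Nonparametric analysis of (1) goes back to Beran and Hall (1992) and Beran, Feuerverger and Hall (1996). Holzmann and Meister (2020) and Gaillac and Gautier (2022) give rates over smoothness classes for regressors with polynomial tails and with limited variation, respectively. The closest precedent for our question is Johnstone and Silverman (1990). They study equivalent sample sizes in emission tomography by comparing minimax risks over smoothness classes.

The closest result without smoothness is due to Lim, Ye and Han (2025). For laws on a ball and a design density bounded below, they bound the *sliced* $W_2$ error by $n^{-1/(d+5)}$ for $d\le5$ and by $n^{-1/(2d-1)}$ for $d\ge6$. Under our design condition, a special case of Theorem 3 gives the optimal rate $n^{-1/(2d-1)}$ in the stronger distance $W_2$ for all $d\ge3$.

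For directly observed data, the dependence of the Wasserstein error on the individual law is studied by Dudley (1969), Weed and Bach (2019) and Feldman, McMillan, Sivakumar and Talwar (2024). We know of no earlier comparison of direct and tomographic samples that holds law by law.

Section 2 defines the oracle and Section 3 the estimator. Section 4 contains the two results behind (2), and Section 5 treats supports of low dimension. Proofs follow the summary.

## 2 The Model and the Oracle

Let $d\ge2$ and $1\le p\le2$. We use the normalization $S_i=X_i/\|X_i\|$ and $U_i=Y_i/\|X_i\|=\beta_i^TS_i$. Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbf S_{d-1}$. We assume:

**(A1)** The pairs $(X_i,\beta_i)$ are i.i.d., $X_i\neq0$ is independent of $\beta_i$, and the law $\mu$ of $\beta_i$ has a finite $p$-th moment.

**(A2)** $S_i$ has a density $f_S$ with respect to $\sigma$, and $C_S^{-1}\le f_S\le C_S$ for a known constant $C_S$.

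The density $f_S$ need not be known or smooth.

For two measures of equal mass, $W_p^p(\nu,\nu')$ is the minimum of $\int\|x-y\|^p\,d\pi$ over their couplings $\pi$. Fix a radial, infinitely differentiable probability density $\phi$ supported in the unit ball. Put $\phi_g=g^{-d}\phi(\cdot/g)$, and let $\phi_0$ be the point mass at zero.

The oracle observes $\beta_1,\dots,\beta_m$, with empirical distribution $\mu_m$, and reports the kernel estimator $\mu_m*\phi_g$. Its risk is

$$R_m(\mu,g)=\mathbb E\,W_p^p(\mu_m*\phi_g,\mu),\qquad g\ge0.$$

Unless stated otherwise, constants $c,C,n_0$ are positive and depend only on $d,p,C_S$ and $\phi$.

## 3 A Multiscale Radon Transform Estimator

Write the Fourier transform of $\phi$ as $L(\|\omega\|)$, and define

$$K(u)=\frac{\operatorname{area}(\mathbf S_{d-1})}{(2\pi)^d}\int_0^\infty\cos(tu)\,t^{d-1}L(t)\,dt,\qquad K_h(u)=h^{-d}K(u/h).$$

This is the kernel of HKM with a different filter $L$. Fourier inversion in polar coordinates gives

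$$\int K_h(s^Tv)\,d\sigma(s)=\phi_h(v). \tag{3}$$

Given $n$, let $m$ be the largest integer with

$$m^\gamma\le n\quad\text{if }p<2,\qquad\qquad m^2(\log m)^{2d+2}\le n\quad\text{if }p=2. \tag{4}$$

Put $k=\lceil m\log^2m\rceil$. We use the bandwidths $\mathcal H=\{g,2g,4g,\dots\}$ if $g>0$, and $\mathcal H=\{2^j:j\in\mathbf Z\}$ if $g=0$.

*Step 1: center and radius.* Let $\hat b$ be the least squares estimator from regressing $U_i$ on $S_i$ in $d+2$ observations. Let $G$ be the largest value of $|U_i-S_i^T\hat b|$ in $k$ further observations, and put $H=\inf\{h\in\mathcal H:h\ge2G\}$. If $H=0$, report the point mass at $\hat b$.

These $k+d+2=o(n)$ observations form the pilot sample. The remaining steps use the other observations. We denote their number by $n$ as well, which affects only constants.

*Step 2: weights.* Choose $a_i\in[0,4C_S]$ with $\sum_i a_i=n$ to minimize

$$\Delta=\sup_F\Big|\frac1n\sum_{i=1}^na_iI_F(S_i)-\sigma(F)\Big|.$$

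Here $F$ runs over intersections of two caps of the form $\{s:s^Tv>t\}$. The weights replace the factors $1/\hat f_S(S_i)$ of the RTE.

*Step 3: one density for each bandwidth.* For $h\in\mathcal H$ with $h\le H$, let

$$\tilde f_h(b)=\phi_h(b-\hat b)+\frac1n\sum_{i=1}^na_i\big\{K_h(S_i^Tb-U_i)-K_h(S_i^Tb-S_i^T\hat b)\big\}.$$

By (3), the terms involving $\hat b$ nearly cancel. They reduce the variance at large bandwidths. Let $B$ be the closed ball $B(\hat b,2H)$, and put

$$\hat f_h=(\tilde f_h-\hat\lambda_h)_+\,I_B,$$

where $\hat\lambda_h\in\mathbf R$ makes the integral equal to one. This correction is due to Gajek (1986); see also Glad, Hjort and Ushakov (2003).

*Step 4: combination.* Let $\hat\nu$ minimize

$$\sum_{h\in\mathcal H,\ h\le H}h^p\,\|\hat f_h-\nu*\phi_h\|_1$$

over probability measures $\nu$ on $B(\hat b,H)$. The estimator is $\hat\mu_g=\hat\nu*\phi_g$.

The minima in Steps 2 and 4 exist by compactness, and we take measurable selections.

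## 4 Large Sample Comparison with the Oracle

### 4.1 An Oracle Inequality for Every Distribution

**Theorem 1** *Assume (A1) and (A2). Let $1\le p\le2$ and $n\ge n_0$, and define $m$ by (4). Then, for every $g\ge0$,*

$$\mathbb E\,W_p^p(\hat\mu_g,\mu)\le C\,R_m(\mu,g).$$

*The constants $C$ and $n_0$ do not depend on $\mu$ or $g$.*

**Remark 1** The inequality has no remainder term and requires no bound on the support or on the size of the moments. For $p<2$ there is no logarithmic loss in either the risk or the sample size. Taking the infimum over $g$ compares the two estimators when both are optimally tuned.

**Remark 2** The geometric fact behind the proof is that a uniformly oriented hyperplane through a given point meets, on average, at most $CN^{1-1/d}$ of any $N$ cells of a grid. The smoothed masses of any $N$ cells can therefore be estimated with total error of order $N^{1-1/(2d)}n^{-1/2}$. The oracle's risk, in turn, limits the number of cells that matter at each bandwidth.

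### 4.2 Optimality of the Exponent

In the next theorem $m$ is not tied to $n$ by (4), and the estimator may use $f_S$.

**Theorem 2** *Assume (A1) and (A2), and let $1\le p\le2$. For $n\ge n_0$ there is a finite set $\mathcal M_n$ of laws on the unit ball with the following property. If $d\ge3$, then for every estimator $\tilde\mu$ based on $n$ observations and every integer $m\ge n^{1/\gamma}$,*

$$\max_{\mu\in\mathcal M_n}\frac{\mathbb E\,W_p^p(\tilde\mu,\mu)}{R_m(\mu,0)}\ \ge\ c\Big(\frac{m}{n^{1/\gamma}}\Big)^{p/d}.$$

*If $d=2$, the same holds with the right side divided by $(\log m)^p$.*

For $d\ge3$ the ratio is therefore unbounded whenever $n=o(m^\gamma)$. Together with Theorem 1 this gives (2).

**Remark 3** Before rescaling, the laws in $\mathcal M_n$ have two parts. A majority lies on the coordinate axes, mostly at distance of order one from the origin. A minority has density of order $1/m$ on a large cube with side of order $\rho$. Its density is perturbed along thin spokes that point at the origin.

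A spoke is visible essentially only through hyperplanes that run along it, as in the theory of visible singularities (Quinto, 1993). Those hyperplanes also pass through the majority, which produces most of the noise. As a result, the spokes remain hidden until $n$ is of order $m^2/\rho$.

For $d\ge3$, the oracle pays $m^{-p/2}$ for the majority and $\rho^d/m$ for the minority. These costs balance at $\rho=m^{(2-p)/(2d)}$, which gives (2).

**Remark 4** For given $n$ and $m$, the laws in Theorem 2 can be taken to have smooth densities. Convolution with $\phi_t$ makes the observations no more informative, and it changes both Wasserstein errors by at most $2t$, where $t$ can be arbitrarily small.

### 4.3 Discussion of Condition (A2)

Condition (A2) holds, for example, for nondegenerate Gaussian regressors in a model without intercept. With an intercept it requires Cauchy-type tails, as HKM point out. In particular, their simulation design is not covered.

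Some condition on the coverage of directions is needed. If the design leaves an angular gap, the worst-case $W_1$ risk over laws on a ball is at least of order $1/\log n$ (Cholaquidis, 2026). No polynomial sample size can then match the oracle.

## 5 Extension: Heterogeneity of Low Dimension

The same estimator also attains minimax rates. Let $\mathcal P(d_0,C_0)$ be the set of laws on the unit ball whose support can be covered by at most $C_0h^{-d_0}$ cubes of side $h$, for every $h\le1$.

**Theorem 3** *Assume (A1) and (A2). Let $1\le p\le2$ and $2dp/(2d-1)<d_0\le d$, and let $C_0$ be sufficiently large. Then, for $n\ge n_0$,*

$$\inf_{\tilde\mu}\sup_{\mu\in\mathcal P(d_0,C_0)}\mathbb E\,W_p^p(\tilde\mu,\mu)\ \asymp\ n^{-\frac{p}{d_0}\cdot\frac{d}{2d-1}}.$$

*Here the constants may also depend on $d_0$ and $C_0$. The rate is attained by $\hat\mu_0$, which uses neither.*

**Remark 5** For $d_0>2p$ the oracle's rate on this class is $m^{-p/d_0}$; see Weed and Bach (2019). The comparison of minimax rates thus gives $n\asymp m^{2-1/d}$ for all such $d_0$. The ambient dimension enters the feasible rate, although it does not enter the oracle's.

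## 6 Summary and Outlook

Under (A2), matching $m$ observed coefficient vectors for every population takes of order $m^{2-(2-p)/(2d)}$ regression observations. This order is exact for $d\ge3$ and $1\le p<2$, and exact up to logarithms if $d=2$ or $p=2$. We have not determined those logarithms or treated $p>2$. A data-driven choice of $g$ and the numerical implementation of Steps 2 and 4 also remain to be studied.

## Appendix: Proofs

Throughout, $n$ is large, $\theta=1-1/(2d)$, $\langle x\rangle=1+\|x\|$, and $|F|$ denotes Lebesgue measure. Sums over $h$ run over $\mathcal H$. We have

$$|K(u)|+|K'(u)|+|K''(u)|\le C\langle u\rangle^{-2},\qquad \int\langle s^Tv\rangle^{-2}\,d\sigma(s)\le C\langle v\rangle^{-1}. \tag{5}$$

The first bound follows from two integrations by parts. The second holds because a coordinate of a uniform direction has a bounded density on $[-1/2,1/2]$.

We write $\mathbb E^*$ for expectation given the pilot sample, and put

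$$M=\int\|b-\hat b\|^p\,d\mu(b),\qquad T=\int_{\|b-\hat b\|>H}\|b-\hat b\|^p\,d\mu(b),\qquad \tau_h^2=\min(1,M/h^p).$$

### Preliminary Lemmas

The first lemma uses the jittered sampling idea of Beck (1984).

**Lemma 4** $\ \mathbb E\Delta\le Cn^{-d/(2d-1)}$.

**Proof.** By (A2) we may generate each $S_i$ so that, with probability $1/C_S$, it is marked and drawn from $\sigma$. Partition the sphere into $J=\lceil n^{(d-1)/d}\rceil$ cells of equal measure and diameter at most $Cn^{-1/d}$ (Feige and Schechtman, 2002). Put $l=\lfloor n/(2C_SJ)\rfloor$.

Outside an event of probability at most $J\exp(-cn^{1/d})$, every cell contains at least $l$ marked points. Give the first $l$ in each cell the weight $n/(lJ)\le4C_S$, and give all other points weight zero. These weights are admissible, so their discrepancy bounds $\Delta$.

Given the marks and the cell memberships, the selected points are independent and uniform in their cells. For a fixed $F$, only cells that meet both $F$ and its complement contribute to the error. They form a fraction at most $Cn^{-1/d}$ of all cells. By Hoeffding's inequality, the error exceeds $C\sqrt x\,n^{-(d+1)/(2d)}$ with probability at most $2e^{-x}$.

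Discretizing the centers and radii of the caps gives a family of at most $n^C$ sets such that every $F$ lies between two members whose measures differ by at most $1/n$. A union bound and $\Delta\le1$ give $\mathbb E\Delta\le C\sqrt{\log n}\,n^{-(d+1)/(2d)}$. Finally, $(d+1)/(2d)>d/(2d-1)$. □

**Lemma 5** *For any fixed $b_0$, put $\Lambda=\mathbb E\max_{i\le k+1}\|\beta_i-b_0\|^p$. Then*

$$\mathbb EM\le C\,\mathbb E\|\beta-b_0\|^p,\qquad \mathbb EH^p\le g^p+C\Lambda,\qquad \mathbb ET\le C\Lambda/k.$$

**Proof.** Let $s_{\min}$ be the smallest singular value of the design matrix used for $\hat b$. Then

$$\|\hat b-b_0\|\le s_{\min}^{-1}\sum_{i\le d+2}\|\beta_i-b_0\|.$$

If $s_{\min}\le t\le1$, some point $v$ of a $t$-net of the sphere satisfies $|S_i^Tv|\le2t$ for all $i\le d+2$. This has probability at most $Ct^{-(d-1)}t^{d+2}=Ct^3$. Hence $\mathbb Es_{\min}^{-p}\le C$. By independence, $\mathbb E\|\hat b-b_0\|^p\le C\,\mathbb E\|\beta-b_0\|^p$, which gives the first claim.

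Let $V_1,\dots,V_k$ be the absolute residuals that define $G$, and let $V_{k+1}$ come from a new observation. Then $\mathbb E\max_{i\le k+1}V_i^p\le C\Lambda$. The second claim follows from $H\le\max(g,4G)$.

If $\|b-\hat b\|>H$, then with probability at least $c$ a new direction satisfies $|S^T(b-\hat b)|\ge\|b-\hat b\|/2>G$. By exchangeability,

$$\mathbb ET\le C\,\mathbb E\big[V_{k+1}^pI\{V_{k+1}>G\}\big]\le\frac{C}{k+1}\,\mathbb E\max_{i\le k+1}V_i^p.\qquad □$$

**Lemma 6** *Let $h\in\mathcal H$ with $h\le H$, and let $A$ be a nonrandom union of $N\le n^{d/(2d-1)}$ cubes of side $h$. Then*

$$\mathbb E^*\|\hat f_h-\mu*\phi_h\|_1\le C\big\{T/H^p+\mu(A^c)+\tau_hN^\theta n^{-1/2}+N/n\big\}.$$

**Proof.** The case $N=0$ is trivial. Translate and rescale so that $\hat b=0$ and $h=1$, and drop the subscript $h$. Put $f=\mu*\phi$ and $e=\tilde f-f$. For every $\lambda\ge0$ and every Borel set $F$,

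$$\tfrac12\|\hat f-f\|_1\le\int_{B^c\cup F^c}f+\int_F(|e|+\lambda)+\int(|e|-\lambda)_+. \tag{6}$$

Indeed, the left side equals both $\int(f-\hat f)_+$ and $\int(\hat f-f)_+$. If $\hat\lambda\le\lambda$, use the first form and $f-\hat f\le|e|+\lambda$ on $B$. If $\hat\lambda>\lambda$, use the second form and $(\hat f-f)_+\le(e-\lambda)_+$.

Let $D_z(s,b)=K(s^T(z-b))-K(s^Tz)$, and let $\sigma_a$ put mass $a_i/n$ at each $S_i$. By (3), $e=e_0+e_1$, where

$$e_0(z)=\iint D_z(s,b)\,d(\sigma_a-\sigma)(s)\,d\mu(b),\qquad e_1(z)=\frac1n\sum_ia_i\xi_i(z),$$

and $\xi_i(z)=D_z(S_i,\beta_i)-\int D_z(S_i,b)\,d\mu(b)$.

*The term $e_0$.* Since $K(s^Tv)=\int K'(t)I\{s^Tv>t\}\,dt$, the inner integral is at most $C\Delta$ in absolute value. We also have

$$D_z(s,b)=-\int_0^1s^Tb\;K'(s^T(z-tb))\,dt.$$

Write $K'$ as an integral of indicators in the same way, and use $s^Tb=-\|b\|+\int_{-\|b\|}^{\|b\|}I\{s^Tb>x\}\,dx$. This bounds the inner integral by $C\Delta\|b\|$. Since $\int\min(1,\|b\|^2)\,d\mu\le\tau^2$, we get

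$$\|e_0\|_\infty\le C\tau\Delta. \tag{7}$$

*The term $e_1$.* Given the directions, the $\xi_i(z)$ are independent and centered. For convex $\Phi$, the conditional expectation of $\Phi(e_1(z))$ is convex in each $a_i$ and smallest at $a_i=0$. It is therefore nondecreasing in $a_i\ge0$. Hence

$$\mathbb E^*\Phi(e_1(z))\le\mathbb E^*\Phi(\zeta(z)),\qquad \zeta(z)=\frac{4C_S}{n}\sum_i\xi_i(z).$$

Given only the pilot sample, the $\xi_i(z)$ are i.i.d., centered and bounded by $C$. By (5) and (A2), their variance is at most $Cv(z)$, where

$$v(z)=\int\min(1,\|b\|^2)\big\{\langle z\rangle^{-1}+\langle z-b\rangle^{-1}\big\}\,d\mu(b).$$

Among sets of given volume, a ball centered at $b$ maximizes the integral of $\|z-b\|^{-1}$. Thus $\int_Fv\le C\tau^2|F|^{1-1/d}$ for every $F$. This implies $|\{v>t\}|\le C(\tau^2/t)^d$. By the Cauchy–Schwarz inequality it also gives

$$\mathbb E^*\int_F|e_1|\le C\tau|F|^\theta n^{-1/2}. \tag{8}$$

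For independent centered summands bounded by $y$, with total variance $V$, Bennett's inequality bounds each tail at $t$ by $(3V/(ty))^{t/y}$. We may take $y=t/(d+1)$ whenever $t\ge C_1/n$, for a suitable constant $C_1$. For such $t$,

$$\int\mathbb P^*(|\zeta(z)|>t)\,dz\le C\int\min\Big\{1,\Big(\frac{v(z)}{nt^2}\Big)^{d+1}\Big\}\,dz\le C\Big(\frac{\tau^2}{nt^2}\Big)^d.$$

Integrating over $t\ge\lambda_0=\tau n^{-1/2}N^{-1/(2d)}+C_1/n$ gives

$$\mathbb E^*\int(|e_1|-\lambda_0)_+\le C\tau^{2d}n^{-d}\lambda_0^{1-2d}\le C\tau N^\theta n^{-1/2}. \tag{9}$$

Now apply (6) with $\lambda=\lambda_0+\|e_0\|_\infty$ and $F=A+B(0,1)$. We have $|F|\le3^dN$, $\int_{F^c}f\le\mu(A^c)$ and $\int_{B^c}f\le T/H^p$. Lemma 4 and the bound on $N$ give $N\,\mathbb E\Delta\le CN^\theta n^{-1/2}$. The claim follows from (7), (8) and (9). □

The next lemma is a convolution version of the multiscale transport bound of Dereich, Scheutzow and Schottstedt (2013). Its proof uses a maximal coupling in the sense of Griffeath (1975).

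**Lemma 7** *For probability measures $\nu,\nu'$ on a ball of radius $H\in\mathcal H$,*

$$W_p^p(\nu*\phi_g,\nu'*\phi_g)\le C\sum_{h\le H}h^p\|(\nu-\nu')*\phi_h\|_1.$$

**Proof.** Let $g>0$ and $H=2^Jg$. Put $f_j=\nu*\phi_g*\phi_{2g}*\dots*\phi_{2^jg}$, and define $f_j'$ likewise. Let $u_j=(f_j-f_j')_+$ and $u_j'=(f_j'-f_j)_+$. Then

$$u_{j-1}*\phi_{2^jg}-u_j=u'_{j-1}*\phi_{2^jg}-u'_j\ge0. \tag{10}$$

Start a random walk with density $f_0$, and give its $j$-th step the density $\phi_{2^jg}$. Stop it at time $0$ with probability $1-u_0/f_0$, and at time $1\le j\le J$ with probability $1-u_j/(u_{j-1}*\phi_{2^jg})$. Both ratios are evaluated at the current position. The walk then survives time $j$ with subdensity $u_j$, and $\int u_j\le\|(\nu-\nu')*\phi_{2^jg}\|_1$.

Do the same for $\nu'$. By (10) and $f_0-u_0=f_0'-u_0'$, the time and place of stopping have the same law for both walks. Couple the walks so that these coincide.

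If the walks stop at time $0$, their starting points agree. If $j$ is the last time that they survive, their starting points are at most $8\cdot2^jg$ apart. For $j<J$ this follows by adding the step lengths, and for $j=J$ from the supports. Summing over $j$ proves the claim.

For $g=0$, apply the result with bandwidth $2^{-J}H$ and let $J\to\infty$. □

We now combine these lemmas. Let $\mu'$ arise from $\mu$ by moving the mass outside $B(\hat b,H)$ to $\hat b$. Then $W_p^p(\mu,\mu')\le T$ and $\|(\mu-\mu')*\phi_h\|_1\le2T/H^p$. Since $\mu'$ competes in Step 4,

$$\sum_{h\le H}h^p\|(\hat\nu-\mu')*\phi_h\|_1\le2\sum_{h\le H}h^p\|\hat f_h-\mu*\phi_h\|_1+CT.$$

For any nonrandom unions $A_h$ of $N_h\le n^{d/(2d-1)}$ cubes of side $h$, Lemmas 6 and 7 therefore give

$$\mathbb E^*W_p^p(\hat\mu_g,\mu*\phi_g)\le CT+C\sum_{h\le H}h^p\Big\{\mu(A_h^c)+\frac{\tau_hN_h^\theta}{\sqrt n}+\frac{N_h}{n}\Big\}. \tag{11}$$

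This also holds if $H=0$, when the sum is empty.

The last lemma shows what a small oracle risk implies about $\mu$. Put $\ell=1$ if $p<2$, and $\ell=(\log m)^d$ if $p=2$.

**Lemma 8** *Let $R=R_m(\mu,g)$.*

*(i) $W_p^p(\mu*\phi_g,\mu)\le R$, and $\mathbb E\|\beta-\mathbb E\beta\|^p+g^p\le Cm^{p/2}R$.*

*(ii) For $h\in\mathcal H$ there are unions $A_h$ of $N_h\le5^dm$ cubes of side $h$ such that*

$$\sum_hh^p\mu(A_h^c)\le CR,\qquad N_h\le C\big\{(\log m)^d+\ell mR/h^p\big\}.$$

*(iii) If $b_0$ is a coordinatewise median of $\mu$, then $\mathbb E\max_{i\le k+1}\|\beta_i-b_0\|^p\le CkR$.*

**Proof.** Let $\bar\pi$ be the expectation of an optimal coupling of $\mu_m*\phi_g$ and $\mu$. It couples $\mu*\phi_g$ and $\mu$ at cost $R$. This proves the first claim of (i).

The distance $W_p$ dominates the distance between the means. Apply the Marcinkiewicz–Zygmund inequality to each coordinate, and then use the concavity of $x^{p/2}$. This gives

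$$R\ge\mathbb E\Big\|\frac1m\sum_{i\le m}\beta_i-\mathbb E\beta\Big\|^p\ge cm^{-p/2}\,\mathbb E\|\beta-\mathbb E\beta\|^p.$$

If $V\sim\phi$ is independent of $\beta$, the $L^p$ norm of $\beta+gV-\mathbb E\beta$ exceeds that of $\beta-\mathbb E\beta$ by at most $R^{1/p}$. Hence $g^p\le C(R+\mathbb E\|\beta-\mathbb E\beta\|^p)$, which completes (i).

*Construction of $A_h$.* Take any positive $h\ge g$. For $z\in\mathbf Z^d$, put $Q_z=h(z+[0,1)^d)$ and $x_z=m\mu(Q_z)$. Let $Q_z^j$ be the union of the $Q_{z'}$ with $\|z'-z\|_\infty\le j$. Call $z$ *heavy* if $x_z\ge1$. Let $A_h$ be the union of the $Q_z^2$ over heavy $z$. Clearly $N_h\le5^dm$.

Let $r(b)$ be the distance from $b$ to the support of $\mu_m*\phi_g$. Then

$$R\ge\mathbb E\int r(b)^p\,d\mu(b). \tag{12}$$

If $b\notin A_h$, then $\mu(B(b,2h))\le5^d/m$. With probability at least $c$ this ball contains no $\beta_i$, and in that case $r(b)\ge h$. Thus $h^p\mu(A_h^c)\le CR$. Since $\sum_{h\le r}h^p\le2r^p$, the same bound holds for the sum over $\mathcal H$.

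*Counting the heavy cubes.* Call a heavy $z$ a *peak* if

$$x_{z'}\le x_z\exp\|z'-z\|_\infty\qquad\text{for all }z'.$$

For any heavy $z$, a maximizer $z^*$ of $x_{z'}\exp(-\|z'-z\|_\infty)$ is a peak, by the triangle inequality. It satisfies $\|z^*-z\|_\infty\le\log x_{z^*}\le\log m$. Therefore

$$N_h\le5^d\sum_{z\text{ peak}}(1+2\log x_z)^d. \tag{13}$$

Call a peak *central* if $\mu(Q_z^3)>1/2$. The box $Q_z^3$ then contains $b_0$. So there are at most $7^d$ central peaks, and they contribute at most $C(\log m)^d$ to (13).

For a noncentral peak $z$, let $\varphi=(h-\operatorname{dist}(\cdot,Q_z^1))_+$. This function is 1-Lipschitz and vanishes outside $Q_z^2$. The function $\varphi*\phi_g$ takes values in $[0,h]$, equals $h$ on $Q_z$, and vanishes outside $Q_z^3$. Its variance $w$ under $\mu$ therefore satisfies $mw\ge h^2x_z/2$.

Let $Z$ be the centered sum of $(\varphi*\phi_g)(\beta_i)$ over $i\le m$. Then

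$$\mathbb EZ^4\le3(mw)^2+mwh^2\le5(mw)^2,$$

so Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{mw/5}$. Moreover, $\mathbb E|Z-t|\ge\mathbb E|Z|/2$ for every constant $t$. Let $\Gamma_z$ be the set of pairs $(b,b')$ with at least one member in $Q_z^2$. We obtain

$$\frac{ch\sqrt{x_z}}{m}\le\mathbb E\Big|\int\varphi\,d(\mu_m*\phi_g-\mu)\Big|\le\int_{\Gamma_z}\|b-b'\|\,d\bar\pi.$$

Because $z$ is a peak, $\bar\pi(\Gamma_z)\le2\mu(Q_z^3)\le Cx_z/m$. Another application of Hölder's inequality gives

$$\int_{\Gamma_z}\|b-b'\|^p\,d\bar\pi\ge ch^px_z^{1-p/2}/m.$$

Each pair belongs to at most $2\cdot5^d$ of the sets $\Gamma_z$. Hence

$$\sum_{z\text{ noncentral peak}}x_z^{1-p/2}\le CmR/h^p. \tag{14}$$

For $1\le x\le m$ we have $(1+2\log x)^d\le C\ell x^{1-p/2}$. Thus (13) and (14) complete (ii).

*Proof of (iii).* If $R=0$, then $\mu$ is a point mass by (i). Otherwise take $h^p=C_2mR$ with a large constant $C_2$. Then $h\ge g$ by (i), $\mu(A_h^c)\le1/m$, and every peak is central by (14). Hence $A_h\subset B(b_0,t)$ with $t=Ch\log m$.

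With probability at least $1/4$, all $m$ oracle observations lie in this ball. So (12) gives $\int(\|b-b_0\|-t-g)_+^p\,d\mu\le4R$. It follows that

$$\mathbb E\max_{i\le k+1}\|\beta_i-b_0\|^p\le C(t+g)^p+CkR\le CkR.\qquad □$$

### Proof of Theorem 1

Lemmas 5 and 8 give

$$\mathbb EM\le Cm^{p/2}R,\qquad \mathbb EH^p\le CkR,\qquad \mathbb ET\le CR.$$

Use the sets of Lemma 8 in (11). They are admissible because $\gamma>2-1/d$, so that $5^dm\le n^{d/(2d-1)}$ for large $n$. The terms involving $T$ and $\mu(A_h^c)$ contribute at most $CR$. So does $W_p^p(\mu*\phi_g,\mu)$. Two terms remain.

Summing geometric series, and splitting the second one at $h^p=M$, gives

$$\sum_{h\le H}h^p\tau_h\le C(H^pM)^{1/2},\qquad \sum_hh^{p(1-\theta)}\tau_h\le CM^{1-\theta}.$$

Consequently,

$$\begin{aligned}
\mathbb E\sum_{h\le H}\frac{h^p\tau_hN_h^\theta}{\sqrt n}
&\le\frac C{\sqrt n}\Big\{(\log m)^d(\mathbb EH^p\,\mathbb EM)^{1/2}+(\ell mR)^\theta(\mathbb EM)^{1-\theta}\Big\}\\
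&\le\frac{CR}{\sqrt n}\Big\{(\log m)^{d+1}m^{(1+p/2)/2}+\ell\,m^{\gamma/2}\Big\}.
\end{aligned}$$

Here we used $2\theta+p(1-\theta)=\gamma$. For $p<2$ we have $1+p/2<\gamma$ and $\ell=1$. For $p=2$ the logarithms are absorbed by (4). In both cases the bound is at most $CR$.

For the last term, use $N_h\le Cm^{1-\theta}N_h^\theta$ to get

$$\begin{aligned}
\mathbb E\sum_{h\le H}\frac{h^pN_h}{n}
&\le\frac{Cm^{1-\theta}}n\Big\{(\log m)^d\,\mathbb EH^p+(\ell mR)^\theta(\mathbb EH^p)^{1-\theta}\Big\}\\
&\le CR\,\frac{m^{5/4}(\log m)^{d+2}}{n}.
\end{aligned}$$

This is at most $CR$, because $\gamma\ge7/4$. □

### Proof of Theorem 2

We use three known results.

(a) *Assouad's lemma* (Tsybakov, 2009, Theorem 2.12). Consider laws indexed by $\omega\in\{-1,1\}^J$. Suppose that changing one sign gives a $\chi^2$ divergence of at most $1/n$ per observation. Then $\max_\omega\mathbb E\sum_j|\hat\omega_j-\omega_j|\ge cJ$ for all real-valued estimators $\hat\omega_j$ based on $n$ observations.

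(b) *Bobkov and Ledoux (2019, Theorem 5.3).* Consider a law on an interval with positive density $f$ and distribution function $F$. The empirical measure of $j$ observations has expected $W_p^p$ error at most $C_pj^{-p/2}\int\{F(1-F)\}^{p/2}f^{1-p}$.

(c) *Peyre (2018, Theorem 1).* Let $f,f'$ be nonnegative functions of equal integral on a cube $\Omega$, with $f'\ge\kappa>0$. Then $W_2(f,f')\le2\kappa^{-1/2}\|f-f'\|_{-1}$, where $\|u\|_{-1}=\sup\{\int u\varphi:\|\nabla\varphi\|_{L^2(\Omega)}\le1\}$.

For a small constant $c_0$, put

$$m_1=n^{1/\gamma},\qquad \rho=10\,m_1^{(2-p)/(2d)},\qquad \varepsilon=c_0/m_1,\qquad \Omega=[-4\sqrt d\rho,4\sqrt d\rho]^d,\qquad \delta=\varepsilon|\Omega|.$$

Then $n\varepsilon^2\rho=10c_0^2$ and $\delta\asymp c_0m_1^{-p/2}$. In particular, $\delta\le1/2$ for large $n$. We construct laws on $\Omega$. Rescaling them to the unit ball does not change the ratio of the risks.

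*The majority.* Consider a unit-speed path that starts at the origin. In round $l=0,1,\dots,\lceil\log_2(2\sqrt d\rho)\rceil$, it goes out to distance $2^l$ and back along each of the $2d$ coordinate half-axes. Its length $t_1$ is of order $\rho$.

Let $\nu$ be the image under this path of the density proportional to $(1+t)^{-q}$ on $[0,t_1]$, where $q\ge2$ is an integer. The integral in (b) is at most

$$C\int_0^{t_1}(1+t)^{p/2-q(1-p/2)}\,dt.$$

For $p<2$, fix $q$ large enough that this is bounded. For $p=2$, take $q=2$; the integral is bounded because $\rho=10$. Since the path is 1-Lipschitz, the empirical measure $\nu_j$ of $j$ draws from $\nu$ satisfies

$$\mathbb EW_p^p(\nu_j,\nu)\le Cj^{-p/2}. \tag{15}$$

A point on an axis at distance $r\le2\sqrt d\rho$ from the origin is visited by time $C(1+r)$. Every direction $s$ has a coordinate of modulus at least $d^{-1/2}$. Hence, for almost every $s$, the projection of $\nu$ on $s$ has a density of at least

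$$c\langle u\rangle^{-q}\qquad\text{for }|u|\le2\rho. \tag{16}$$

*The minority.* Choose $J\asymp\rho^{d-1}$ unit vectors $e_j$ with $\|e_j\|_\infty\le0.9$ and mutual distances at least $10/\rho$. Fix nonzero smooth functions $\eta_1$ and $\eta_2$, supported in $(1/2,1)$ and in the unit ball of $\mathbf R^{d-1}$, respectively. Choose them so that $|\eta_1\eta_2|\le1/2$ and all moments of $\eta_2$ of orders $0,\dots,q-1$ vanish.

Identify $e_j^\perp$ isometrically with $\mathbf R^{d-1}$, and define the spokes

$$\psi_j(te_j+y)=\eta_1(t/\rho)\,\eta_2(y),\qquad y\perp e_j.$$

They have integral zero. Their supports are disjoint, lie in $\Omega$, and are at distance more than one from the axes. Our laws are

$$\mu_\omega=(1-\delta)\nu+\lambda_\omega,\qquad d\lambda_\omega=\varepsilon\Big(1+\sum_j\omega_j\psi_j\Big)I_\Omega\,db,\qquad \omega\in\{-1,1\}^J.$$

*The spokes are hidden.* Let $\mathcal R\psi_j(s,u)$ be the integral of $\psi_j$ over the hyperplane $s^Tb=u$, and put $x=\rho|s^Te_j|$. This function vanishes for $|u|>x+1$, and $x+1\le2\rho$.

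If $x\le1$, the component of $s$ in $e_j^\perp$ has length at least $1/2$, so $|\mathcal R\psi_j|\le C\rho$. If $x>1$, then

$$\mathcal R\psi_j(s,u)=\frac\rho x\int_{e_j^\perp}\eta_1\Big(\pm\frac{u-s^Ty}{x}\Big)\eta_2(y)\,dy.$$

A Taylor expansion of $\eta_1$ and the vanishing moments bound this by $C\rho x^{-1-q}$. In both cases,

$$\int(\mathcal R\psi_j(s,u))^2\langle u\rangle^q\,du\le C\rho^2\langle x\rangle^{-2}.$$

Changing $\omega_j$ changes the conditional density of $U$ given $S$ by $\pm2\varepsilon\mathcal R\psi_j$. By (16), (A2) and (5), the $\chi^2$ divergence per observation is at most

$$C\varepsilon^2\rho^2\int\langle\rho s^Te_j\rangle^{-2}\,d\sigma(s)\le C\varepsilon^2\rho.$$

Fix $c_0$ so that this is at most $1/n$.

*The risk of any estimator.* We have $\int\psi_j\,d\mu_\omega=c_1\varepsilon\rho\,\omega_j$ for a constant $c_1>0$. By (a), some $\omega$ satisfies

$$\mathbb E\sum_j\Big|\int\psi_j\,d(\tilde\mu-\mu_\omega)\Big|\ge cJ\varepsilon\rho\ge c\delta.$$

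The sum $\sum_j|\psi_j(b)-\psi_j(b')|$ is at most $C\|b-b'\|$. It vanishes if $b'$ lies on an axis and $\|b-b'\|\le1$. Integrate it against an optimal coupling, separating the distances below and above a number $a\le1$. Since $\mu_\omega$ has mass $\delta$ off the axes,

$$\sum_j\Big|\int\psi_j\,d(\tilde\mu-\mu_\omega)\Big|\le Ca\delta+Ca^{1-p}W_p^p(\tilde\mu,\mu_\omega).$$

Taking $a$ to be a small constant gives

$$\max_\omega\mathbb EW_p^p(\tilde\mu,\mu_\omega)\ge c\delta. \tag{17}$$

*The risk of the oracle.* Fix $\omega$. Let $\hat\lambda$ be the part of $\mu_m$ that comes from the minority, and let $\hat\delta$ be its mass. By (15), replacing the rest of $\mu_m$ with $(1-\hat\delta)\nu$ has expected cost at most $Cm^{-p/2}$. After the common multiple of $\nu$ is removed, it remains to couple

$$\alpha=(\delta-\hat\delta)_+\nu+\hat\lambda\qquad\text{and}\qquad\alpha'=(\hat\delta-\delta)_+\nu+\lambda_\omega.$$

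Both have mass $\max(\delta,\hat\delta)$, whose expectation is at most $2\delta$. We use a Haar expansion, in the manner of Niles-Weed and Berthet (2022).

For a dyadic subdivision of $\Omega$ into cubes of side $r$, let $u_r$ be the histogram density of $\alpha-\alpha'$. The measure $\alpha-\alpha'$ is a centered average of $m$ i.i.d. signed measures. Each is zero with probability $1-\delta$, and otherwise equals a point mass minus $\nu$. Hence

$$\mathbb E\|u_r\|_2^2\le2\delta/(mr^d).$$

The difference $u_r-u_{2r}$ has mean zero on each cube of side $2r$. Poincaré's inequality gives $\|u_r-u_{2r}\|_{-1}\le Cr\|u_r\|_2$. The coarsest histogram is zero.

Replacing a measure by its histogram moves mass by at most $\sqrt d\,r$, and the histogram of $\alpha'$ is at least $\varepsilon/2$. By (c),

$$\{\mathbb EW_2^2(\alpha,\alpha')\}^{1/2}\le C\sqrt\delta\,\Big\{r+(\varepsilon m)^{-1/2}\sum_{r'\ge r}(r')^{1-d/2}\Big\},$$

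where $r'$ runs over the side lengths of the subdivisions.

Take $r\asymp(m_1/m)^{1/d}$. The right side is then at most $C\sqrt\delta\,r$ for $d\ge3$, and at most $C\sqrt\delta\,r\log m$ for $d=2$. For $d\ge3$, Hölder's inequality now gives

$$R_m(\mu_\omega,0)\le Cm^{-p/2}+C\delta r^p\le C\delta\,(m_1/m)^{p/d}.$$

For $d=2$ there is an additional factor $(\log m)^p$. Dividing (17) by this bound proves the theorem. □

### Proof of Theorem 3

Put $N_*=n^{d/(2d-1)}$, so that $N_*^\theta=\sqrt n$. The claimed rate is $N_*^{-p/d_0}$, and the condition on $d_0$ says that $p<\theta d_0$.

*Upper bound.* Let $h_*=(C_0/N_*)^{1/d_0}$. In (11), take $A_h$ empty for $h<h_*$. For larger $h$, take a cover of the support with $N_h\le C_0\min(h,1)^{-d_0}$. In both cases $N_h/n\le N_h^\theta/\sqrt n$. Lemma 5 with $b_0=0$ gives $\mathbb EH^p\le C$ and $\mathbb ET\le C/k$. The risk is therefore at most

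$$C\Big\{\frac1k+h_*^p+\frac1{\sqrt n}\sum_{h_*\le h\le1}h^{p-\theta d_0}+\frac1{\sqrt n}\Big\}\le Ch_*^p.$$

Here we used $k\ge n^{1/2-o(1)}$ and $h_*^p\asymp n^{-p/(2\theta d_0)}$, where $p/(2\theta d_0)<1/2$.

*Lower bound.* Let $\kappa$ be a product of $d$ self-similar Cantor measures of dimension $d_0/d$ on $[0,1]$, or the uniform law if $d_0=d$. Its support has covering numbers of order $t^{-d_0}$ at scale $t$, and balls of radius $t$ have mass at most $Ct^{d_0}$. Since $d_0>1$, almost all projections of $\kappa$ have densities $\mathcal R\kappa(s,\cdot)$, and

$$\int\|\mathcal R\kappa(s,\cdot)\|_2^2\,d\sigma(s)\le C\iint\|b-b'\|^{-1}\,d\kappa(b)\,d\kappa(b')<\infty; \tag{18}$$

see Mattila (1995, Theorem 9.7).

Let $N\asymp N_*$ be the $d$-th power of an integer. Put $h=N^{-1/d_0}/d$ and $r=N^{1/d}h\le1/d$. Divide $[0,r]^d$ into $N$ cubes of side $h$. In cube $j$, place two copies $\kappa_j^\pm$ of $\kappa$, scaled by $h/5$, at distance at least $h/5$ from each other and from the boundary of the cube. Let $\nu$ be uniform on the segments $[-dr,dr]$ of the coordinate axes. For a small constant $c_0$, define

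$$\mu_\omega=\frac\nu2+\frac1{4N}\sum_{j=1}^N\big\{(1+c_0\omega_j)\kappa_j^++(1-c_0\omega_j)\kappa_j^-\big\}.$$

The copies of $\kappa$ are covered by $CN(h/t)^{d_0}$ cubes of side $t\le h$, and by $C+CN(h/t)^d$ cubes of side $t\ge h$. The axes need $C/t$ cubes. All these numbers are at most $Ct^{-d_0}$ for $t\le1$. So $\mu_\omega\in\mathcal P(d_0,C_0)$ when $C_0$ is large.

Almost every projection of $\nu$ has density at least $c/r$ on the projection of $[0,r]^d$. By (18) and scaling, changing one sign gives a $\chi^2$ divergence of at most

$$Cc_0^2N^{-2}\,r/h=Cc_0^2N^{-2+1/d},$$

which is at most $1/n$ for small $c_0$.

The 1-Lipschitz functions $\varphi_j=(h/5-\operatorname{dist}(\cdot,\operatorname{supp}\kappa_j^+))_+$ are positive on disjoint sets. Thus

$$\sum_j\Big|\int\varphi_j\,d(\tilde\mu-\mu_\omega)\Big|\le2W_1(\tilde\mu,\mu_\omega).$$

Moreover, $\int\varphi_j\,d\mu_\omega$ equals $c_0h\omega_j/(20N)$ plus a term that does not depend on $\omega$. Assouad's lemma gives $\max_\omega\mathbb EW_1(\tilde\mu,\mu_\omega)\ge ch$. Finally, $\mathbb EW_p^p\ge(\mathbb EW_1)^p$ and $h^p\asymp N_*^{-p/d_0}$. □
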